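# Frequency Shaping Control under Unknown Grid Strength: An Eighth-Root Law for Oscillation Decay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frequency shaping control (FS) can make inter-area oscillations decay at the rate $\sqrt{\lambda_2/m}$, where $m$ is the inertia and $\lambda_2$ is the Fiedler eigenvalue of the scaled network Laplacian. However, this tuning requires $\lambda_2$, which changes when tie lines are lost or restored. We ask what fraction of this rate one fixed controller can guarantee when $\lambda_2$ is known only within a factor $K$. We use the linearized proportional network model and allow every rational time-invariant controller without integral action or negative virtual inertia. The best FS tuning guarantees exactly $(2\sqrt K-1)^{-1/2}$. We prove that the optimum over all such controllers is

$$(1+o(1))\left(\frac{\ln K}{54}\right)^{1/4}K^{-1/8}\qquad(K\to\infty).$$

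It is approached by adding washout filters to FS, which keeps the center of inertia frequency free of Nadir. For large $K$ and $1\le N\le\ln K$ added states, the optimum is of order $N^{1/4}K^{-1/8}$. One filter therefore already gives the optimal exponent, and we provide its tuning in closed form.

*Index Terms:* Decay rate, frequency control, fundamental limits, grid strength, root locus.

## I. Introduction

After a power imbalance, inverters should both contain the center of inertia (COI) frequency and damp the oscillations between areas. FS handles the first task by making the COI response first order, which removes its Nadir [3], [4]. Jiang, Chen, Lyu, Zhang, Wang, and Hara [1] recently addressed the second task with a root locus method; see also [2]. They show that the oscillation decay rate under FS first rises and then falls with the inverse droop, peaking at $\sqrt{\lambda_2/m}$. They leave open what other controllers can achieve.

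However, the location of this peak depends on the network. In the example of [1], the impedances of two tie lines differ twentyfold between the strong and the weak configuration. A droop suited to one configuration is poorly suited to the other. Since inverters are not retuned after every switching event, it matters how well a single controller can serve a range of grid strengths.

Several lines of work are related. Decentralized certificates and synthesis methods enforce a prescribed damping or decay rate [7], [8], but do not identify the best rate. Gain margin optimization by conformal mapping [9] gives the best *common* rate over an eigenvalue interval, for example in consensus [10]. It does not ask stronger networks to converge faster. The closest question that we know is that of Arjevani and Shamir [11], who show that oblivious optimization methods lose acceleration when the strong convexity parameter is unknown. Their result concerns discrete iterations and does not give the optimal loss on a finite uncertainty range. Time-varying damping designed for a known spectrum is studied in [12]; here the controller is time invariant and the spectrum is unknown.

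We work with the model and the pole-based decay rate of [1]. Our main contributions are:

1. We bound the fraction of $\sqrt{\lambda_2/m}$ that any rational controller without integral action or negative virtual inertia can guarantee (Theorem 1).
2. We construct Nadir-free controllers that match this bound as $K\to\infty$, including its constant. For large $K$, we also determine the benefit of $N\le\ln K$ added states up to an absolute factor (Theorem 3 and Corollary 1).
3. We give a closed-form tuning of FS with one washout filter. Its guarantee exceeds that of every FS tuning when $K>49/4$ (Theorem 2).

Section II presents the model, and Section III formulates the problem. Section IV derives the limits, which Section V attains. Section VI gives numbers, and Section VII concludes.

## II. Modeling Approach and Motivating Example

### A. Power System Model

Consider a connected network of $n$ buses, linearized around an operating point, with weighted Laplacian $\boldsymbol L_{\rm B}$. Bus $i$ has a generator $\hat g_i(s)$ and an inverter $\hat c_i(s)$ that responds to the local frequency deviation.

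**Assumption 1 (Proportionality [1], [5]).** There are $r_i>0$ such that $\hat g_i=\hat g_{\rm o}/r_i$ and $\hat c_i=r_i\hat c_{\rm o}$, where

$$\hat g_{\rm o}(s)^{-1}=ms+d+\frac{d_{\rm t}}{\tau s+1},\qquad m,d,d_{\rm t},\tau>0.$$

Let $\boldsymbol R={\rm diag}(r_i)$, and let $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$ be the eigenvalues of $\boldsymbol R^{-1/2}\boldsymbol L_{\rm B}\boldsymbol R^{-1/2}$. The map from power disturbances to frequency deviations decouples into the modes [1], [5]

$$\hat z_k(s)=\frac{s}{\phi(s)+\lambda_k},\qquad \phi(s):=s\hat y(s),\qquad \hat y:=\hat g_{\rm o}^{-1}-\hat c_{\rm o}.$$

Here $\phi$ is the generalized frequency variable of [6]. Mode $1$ is the COI response and the others are the oscillations. As in [1], the decay rate $\underline\alpha$ is the minimum of $-{\rm Re}\,s$ over the poles of $\hat z_2,\dots,\hat z_n$.

**Definition 1 (Admissible controller).** A controller is *admissible* if $\hat c_{\rm o}(s)+m_{\rm v}s$ is real rational and proper for some $m_{\rm v}\ge0$, and $\hat c_{\rm o}(0)$ is finite. Its *order* $N$ is the number of finite poles of $\hat y$, counted with multiplicity.

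Thus $\phi(0)=0$, $\phi(s)/s^2\to m+m_{\rm v}$ at infinity, and $\phi$ has degree $N+2$. The order counts the states present beyond turbine cancellation. Virtual inertia control (VI), $\hat c_{\rm o}=-(m_{\rm v}s+d_{\rm b})$ with $d_{\rm b}\ge0$, is admissible.

**Inverter Dynamics 1 (Frequency Shaping [3]).** FS is the control law

$$\hat c_{\rm fs}(s)=\frac{d_{\rm t}}{\tau s+1}-(d_{\rm b}+d_{\rm t}).$$

It gives $\hat y=ms+D$ with $D:=d+d_{\rm b}+d_{\rm t}$, so its order is zero.

### B. Illustrative Example of Mistuning

Let $\zeta=D/(2\sqrt{m\lambda_2})$. By [1, Theorem 2], FS achieves

$$\frac{\underline\alpha}{\sqrt{\lambda_2/m}}=\begin{cases}\zeta,&\zeta\le1,\\ \zeta-\sqrt{\zeta^2-1},&\zeta>1.\end{cases}\tag{1}$$

Suppose that $\lambda_2$ varies by a factor of $20$. FS tuned to the weakest network delivers 22% of the peak rate on the strongest. FS tuned to the strongest delivers 11% of the peak rate on the weakest. *How much of this loss is due to FS, and how much is unavoidable?*

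## III. Problem Formulation under Unknown Grid Strength

### A. Decay Efficiency

Fix $0<\underline\lambda\le\overline\lambda$ and put $K=\overline\lambda/\underline\lambda$. We assume $d+d_{\rm t}<2\sqrt{m\underline\lambda}$, so that FS can reach its peak on the weakest network. All tunings proposed below have $D\ge2\sqrt{m\underline\lambda}$, and hence $d_{\rm b}>0$.

**Definition 2 (Decay efficiency).** The *efficiency* of a controller is

$$\eta(\hat c_{\rm o})=\inf\frac{\underline\alpha}{\sqrt{\lambda_2/m}},$$

where the infimum is over all connected networks under Assumption 1 with $\lambda_2\in[\underline\lambda,\overline\lambda]$. Let $\eta^\star(K)$ be its supremum over admissible controllers, and $\eta_N^\star(K)$ the supremum over those of order at most $N$.

In *normalized units*, rates are measured in $\sqrt{\underline\lambda/m}$, eigenvalues in $\underline\lambda$, and droop gains in $\sqrt{m\underline\lambda}$. Then $m=\underline\lambda=1$ and $\overline\lambda=K$.

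### B. Problem Simplification via Root Locus

**Lemma 1 (Efficiency on the root locus).** In normalized units, an admissible controller has $\eta\ge\rho>0$ if and only if

$$\phi(s)+\lambda=0,\quad\lambda\ge1\quad\Longrightarrow\quad{\rm Re}\,s\le-\rho\sqrt{\min(\lambda,K)}.\tag{2}$$

In that case, $\rho\le1$, $|\phi'(0)|\le2/\rho$, and $\phi(x)\ge x^2-1$ for all $x>0$.

*Proof.* See Appendix A.

With $K=1$, the lemma shows that no admissible controller guarantees more than $\sqrt{\lambda_2/m}$ from knowledge of $\lambda_2$ alone. This gain margin argument, of the type used in [9], [10], justifies our benchmark.

**Proposition 1 (Efficiency of FS and VI).** The maximum efficiency of FS is $\eta_{\rm fs}=(2\sqrt K-1)^{-1/2}$. Every VI tuning has efficiency at most $K^{-1/4}$.

*Proof.* Use normalized units and let $0<\rho\le1$. The ratio (1) is at least $\rho$ exactly when $\rho\le\zeta\le(\rho+1/\rho)/2$. Hence FS has $\eta\ge\rho$ exactly when $2\rho\sqrt K\le D\le\rho+1/\rho$, which gives the first claim.

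Under VI, the root locus has a vertical asymptote at $-(d+d_{\rm b})/(2(1+m_{\rm v}))\ge-\phi'(0)/2$. If $\eta\ge\rho$, Lemma 1 therefore gives $\rho\sqrt K\le\phi'(0)/2\le1/\rho$. ∎

## IV. Limits on Oscillation Damping

The next theorem uses only part of (2). By Lemma 1, it applies to every admissible controller with $\eta\ge\rho$.

**Theorem 1 (Upper bounds on efficiency).** Let $K>1$ and $0<\rho\le1$. Let $\phi$ be a real rational function with $\phi(0)=0$ such that

- (A) for every $\lambda\in[1,K]$, all zeros of $\phi+\lambda$ satisfy ${\rm Re}\,s\le-\rho\sqrt\lambda$;
- (B) $\phi(x)\ge x^2-1$ at every $x>0$ that is not a pole.

Then the following hold.

1. If $\phi$ has degree at most $N+2$, then $\rho\le5(N+2)^{1/4}K^{-1/8}$.
2. For each $\theta>1/54$ there is $K_\theta$, independent of $\phi$ and $\rho$, such that $\rho^4<\theta K^{-1/2}\ln K$ whenever $K\ge K_\theta$.

*Proof.* See Appendix B.

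The following informal picture explains the exponent. Write $\phi=Ds+bs^2-as^3+\cdots$, where $b$ is the effective inertia. A lightly damped mode of frequency $\nu=\sqrt{\lambda/b}$ decays at about $(D+a\nu^2)/(2b)$. Three grid strengths then compete:

- The weakest network is overdamped unless $D\lesssim1/\rho$.
- Networks of intermediate strength require $Da\gtrsim\rho^2b^3$.
- The strongest network limits the controller's memory to a time of about $T=2\ln(1/\rho)/(\rho\sqrt K)$, which allows only $a\lesssim(b-1)T/2$.

Since $(b-1)/b^3\le4/27$, these combine into $\rho^4\sqrt K\lesssim(\ln K)/54$.

**Remark 1 (Bounded spectra).** Condition (A) only involves two-bus networks with $\lambda_2\in[\underline\lambda,\overline\lambda]$. Condition (B) holds whenever $\hat y-ms$ is positive real. It also holds whenever the impulse response of $\hat z_1$ lies in $[0,1/m]$, that is, the COI response is monotone and its rate of change of frequency (RoCoF) is no worse than under FS. For such controllers, the bounds need no requirement at eigenvalues above $\overline\lambda$. Condition (B) cannot simply be dropped, as $\phi=m's^2+Ds$ with $m'\to0$ shows.

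## V. Frequency Shaping Control with Washout Filters

### A. Control Law and Frequency Security

**Inverter Dynamics 2 (Frequency Shaping with Washout).** For $q>0$, $g_{\rm w},g_{\rm c}\ge0$, and an integer $N\ge1$, let $\hat w(s)=q/(s+q)$ and

$$\hat c_{\rm o}=\hat c_{\rm fs}-g_{\rm w}(1-\hat w)-g_{\rm c}(1-\hat w^N).\tag{3}$$

This controller is admissible and has order at most $N$. Its ingredients are familiar. Washouts are standard in power system stabilizers [14], and droop with one washout is a dynamic droop of the form in [4]. The last term is a rational version of delayed difference feedback [15]. Our contribution is the tuning and its optimality.

**Proposition 2 (Nadir elimination).** Under (3) with $D>0$, the unit-step response of $\hat z_1$ increases monotonically to $1/D$, with slope at most $1/m$.

*Proof.* We have ${\rm Re}\,\hat y\ge D$ on ${\rm Re}\,s\ge0$, so $\hat z_1=1/\hat y$ is stable, with $\hat z_1(0)=1/D$. Its impulse response $x_0$ solves

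$$m\dot x_0=-Dx_0+g_{\rm w}(x_1-x_0)+g_{\rm c}(x_N-x_0),\qquad \dot x_k=q(x_{k-1}-x_k),\quad 1\le k\le N,$$

from the initial state $(1/m,0,\dots,0)$. The system matrix has nonnegative off-diagonal entries and nonpositive row sums. Hence $0\le x_0\le1/m$. ∎

### B. Tuning Guidance for a Single Washout

**Theorem 2 (Closed-form tuning).** Let $K\ge2$ and

$$\rho_1=\left[\tfrac32\left(\sqrt{6\sqrt K+4}-1\right)\right]^{-1/2}.$$

In (3), take $N=1$, $g_{\rm c}=0$, and

$$q=\rho_1\sqrt{\overline\lambda/m},\qquad D=\tfrac{27}{2}\rho_1^2mq,\qquad g_{\rm w}=2mq-D/2.\tag{4}$$

Then $\eta\ge\rho_1$. Moreover, on every network in Definition 2, all poles of $\hat z_2,\dots,\hat z_n$ have damping ratio at least $\rho_1\min\{1,(\overline\lambda/\lambda_n)^{1/2}\}$.

*Proof.* See Appendix C.

Direct comparison shows that $\rho_1>\eta_{\rm fs}$ exactly when $K>49/4$. As $K\to\infty$, $\rho_1\sim(2/27)^{1/4}K^{-1/8}$, so the advantage over FS and VI is unbounded.

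### C. Asymptotically Optimal Tuning

The picture in Section IV suggests using the longest permitted memory and raising the effective inertia to $b=3/2$. The cascade in (3) does both.

**Theorem 3 (Cascade tuning).** For each $\varepsilon\in(0,1/6]$ there is $K_\varepsilon$ with the following property. Let $K\ge K_\varepsilon$, let $N$ be an integer with $1\le N\le(1-2\varepsilon)\ln K/(4\varepsilon)$, and define $\rho>0$ by

$$\rho^4=\frac{\varepsilon N}{4(3/2+7\varepsilon)^3\sqrt K}.$$

Then (3) has $\eta\ge\rho$ under the normalized tuning

$$D=\frac1\rho,\qquad q=\frac{\rho\sqrt K}{\varepsilon},\qquad g_{\rm w}=6\varepsilon q,\qquad g_{\rm c}=\frac q{2N}.$$

*Proof.* See Appendix D.

**Corollary 1 (Eighth-root law).** The optimal efficiency satisfies

$$\lim_{K\to\infty}\frac{\eta^\star(K)^4\sqrt K}{\ln K}=\frac1{54}.$$

For all sufficiently large $K$ and all integers $1\le N\le\ln K$,

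$$\tfrac15N^{1/4}K^{-1/8}\le\eta_N^\star(K)\le5(N+2)^{1/4}K^{-1/8}.$$

Both statements remain true if the COI step response must be monotone with RoCoF no worse than under FS.

*Proof.* Lemma 1 and Theorem 1 give the upper bounds. For the limit, take the largest $N$ allowed in Theorem 3, let $K\to\infty$, and then let $\varepsilon\to0$. For the finite-order bound, take $\varepsilon=1/6$ and use $24(8/3)^3<5^4$. Proposition 2 gives the last claim. ∎

In particular, on the order of $\ln K$ states are necessary and sufficient to stay within a constant factor of $\eta^\star$.

**Remark 2 (Scope of the metric).** Like FS, (3) cancels the turbine pole exactly, and $\underline\alpha$ does not count canceled poles. Counting them could only lower the rate, so the upper bounds would remain valid. Also, $\underline\alpha$ concerns only the oscillations. The COI frequency settles at a network-independent rate, which under (3) can be below $\underline\alpha$ on strong networks.

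## VI. Numerical Illustrations

The table evaluates Proposition 1 and Theorem 2 in normalized units.

| $K$ | $\eta_{\rm fs}$ | $\rho_1$ | $D$ for the best FS | $D$ in (4) |
|---|---|---|---|---|
| 20 | 0.355 | 0.383 | 3.17 | 3.38 |
| 100 | 0.229 | 0.309 | 4.59 | 3.97 |
| 400 | 0.160 | 0.256 | 6.41 | 4.55 |
| $10^4$ | 0.071 | 0.168 | 14.18 | 6.42 |

For the wider ranges, one washout improves the guarantee while using less steady-state droop.

Rule (4) is conservative at moderate $K$. For $K=20$, the tuning $D=3$, $q=2$, $g_{\rm w}=1.4$, $g_{\rm c}=0$ has efficiency at least $0.44$, which is 24% above the best FS. To check this, use Appendix C. The real-pole argument there applies with $b=1.7$, because $3\le1/0.44+1.7\cdot0.44$. A complex pair with decay rate $\sigma<0.44\sqrt{20}<1.968$ occurs at $\lambda=r(2\sigma r-6)/(r-2)$, where $r=6.4-2\sigma$. With $x=\sigma-1$,

$$(r-2)(5.16\sigma^2-\lambda)=0.064-1.072x+18.944x^2-18.32x^3.$$

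This cubic is positive for $x\le0$. On $[0,0.5]$ it is at least $0.064-1.072x+9.784x^2>0$. On $[0.5,0.968]$ it is concave and positive at both ends. Hence $\sigma>\sqrt{\lambda/5.16}>0.44\sqrt\lambda$.

## VII. Conclusions and Outlook

In the proportional model, FS has the best possible decay guarantee when $\lambda_2$ is known and the rest of the spectrum is not. When $\lambda_2$ is uncertain by a factor $K$, its efficiency is of order $K^{-1/4}$. One washout raises this to order $K^{-1/8}$, and all further admissible dynamics together improve on the guarantee of (4) by the asymptotic factor $(\tfrac14\ln K)^{1/4}$.

Our sharp constant is asymptotic, and the proof gives no explicit $K_\theta$. The exact optimum at moderate $K$ remains open, as do the effects of inverter limits and imperfect turbine cancellation.

## Appendix

All proofs use normalized units.

### A. Proof of Lemma 1

Call $f$ a *slit function* on ${\rm Re}\,s>-\beta$ if it is analytic there, real on the real axis, and takes no value in $(-\infty,0]$. We need a standard form of the Schwarz–Pick lemma.

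**Lemma 2 (Growth of slit functions).** For such $f$ and real $x>-\beta$, the ratio $f(x)/(x+\beta)^2$ is nonincreasing, $|f'(x)|\le2f(x)/(x+\beta)$, and

$$|f(s)|\le f(x)\left(\frac{|s+\beta|^2+(x+\beta)^2}{(x+\beta)({\rm Re}\,s+\beta)}\right)^2\qquad({\rm Re}\,s>-\beta).\tag{5}$$

*Proof.* The principal root $F=\sqrt f$ has positive real part. Put $u=s+\beta$, $v=x+\beta$, and $t=|u-v|/|u+v|$. Schwarz–Pick gives $|F(s)-F(x)|\le t|F(s)+F(x)|$. Hence

$$\frac{|F(s)|}{F(x)}\le\frac{1+t}{1-t}=\frac{(|u+v|+|u-v|)^2}{4v\,{\rm Re}\,u}\le\frac{|u|^2+v^2}{v\,{\rm Re}\,u}.$$

For real $u$, we have $(1+t)/(1-t)=\max(u/v,v/u)$, which gives the other two claims. ∎

For $k\ge2$, the poles of $\hat z_k$ are exactly the zeros of $\phi+\lambda_k$, since $\phi(0)=0$. As $\min(\lambda_k,K)\ge\lambda_2$, condition (2) implies $\eta\ge\rho$.

Conversely, let $\lambda\ge1$ and $\mu=\min(\lambda,K)$. Take three buses with $r_i=1$, weights $\mu/3$ on lines $\{1,2\}$ and $\{1,3\}$, and weight $\lambda/2-\mu/6$ on line $\{2,3\}$. The spectrum is $\{0,\mu,\lambda\}$, so $\eta\ge\rho$ implies (2).

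Under (2), $\phi+1$ omits $(-\infty,0]$ on ${\rm Re}\,s>-\rho$. It has no pole there, because it would take all large values near a pole. By Lemma 2, $|\phi'(0)|\le2/\rho$, and $(\phi(x)+1)/(x+\rho)^2$ is nonincreasing with limit $1+m_{\rm v}\ge1$. Thus $\phi(x)+1\ge(x+\rho)^2$. Setting $x=0$ gives $\rho\le1$. ∎

### B. Proof of Theorem 1

Put $p=\rho\sqrt K$ and

$$\Phi=\frac{K(\phi+1)}{\phi+K}.$$

By (A), $\Phi$ is analytic on ${\rm Re}\,s>-p$. For $\mu\ge0$, the zeros of $\Phi+\mu$ are those of $\phi+\lambda(\mu)$, where

$$\lambda(\mu)=\frac{K(\mu+1)}{K+\mu}\in[1,K).\tag{6}$$

So $\Phi$ is a slit function on ${\rm Re}\,s>-\rho$. Lemma 2 and (B) give

$$\Phi(0)=1,\qquad|\Phi'(0)|\le\frac2\rho,\qquad\Phi(x)\ge\frac{x^2}{1+x^2/K}\quad(x>0).\tag{7}$$

#### 1) Bounded order

Suppose that $\rho>5(N+2)^{1/4}K^{-1/8}$. Since $\rho\le1$, the number $\lambda=2\sqrt K/(N+2)$ lies in $[1,K/3]$. Let $G=(\phi+\lambda)/(\phi+K)$.

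The zeros $z_k$ of $G$ have $\sigma_k:=-{\rm Re}\,z_k\ge\rho\sqrt\lambda$. Its at most $N+2$ poles $p_k$ have ${\rm Re}\,p_k\le-p$. Also, by (7),

$$\frac{G'(0)}{G(0)}=\frac{\Phi'(0)}{\lambda}\cdot\frac{K-\lambda}{K-1}\le\frac2{\rho\lambda}.$$

Therefore

$$\sum_k\frac{\sigma_k}{|z_k|^2}=\frac{G'(0)}{G(0)}+\sum_k{\rm Re}\frac{-1}{p_k}\le\frac2{\rho\lambda}+\frac{N+2}p=\frac4{\rho\lambda}.$$

Take $x=2\sqrt\lambda$. Condition (B) gives $G(x)/G(0)\ge4K/(K+3\lambda)\ge2$. On the other hand, $|1-x/p_k|\ge1$ and $|1-x/z_k|^2=1+(2x\sigma_k+x^2)/|z_k|^2$. Factoring $G$ yields

$$\ln2\le\left(x+\frac{x^2}{2\rho\sqrt\lambda}\right)\sum_k\frac{\sigma_k}{|z_k|^2}\le\frac{16}{\rho^2\sqrt\lambda}.$$

Hence $\rho^2<17\sqrt{N+2}\,K^{-1/4}$, a contradiction.

#### 2) An extremal inequality

The sharp constant comes from the next lemma. Its comparison of $f(s)$ with $f(-s)$ adapts the classical Hermite–Biehler argument [13].

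**Lemma 3 (Damping, inertia, and memory).** Let $f(s)=bs^2-as^3+\cdots$ be entire and a slit function on ${\rm Re}\,s>0$. Suppose that $f(x)\ge\kappa x^2$ for $x>0$, and that $|f(s)|\le C(1+|s|)^4e^{-{\rm Re}\,s}$ for ${\rm Re}\,s\le0$. Then $2a\le b-\kappa$.

*Proof.* For $\lambda\ge0$ and $\epsilon>0$, define on ${\rm Re}\,s>0$

$$S(s)=\frac{e^{-s}(f(-s)+\lambda)}{\big(\sqrt{f(s)+\lambda}+\epsilon\big)^2}.$$

The root has positive real part, so the denominator has modulus at least $\max(|f(s)+\lambda|,\epsilon^2)$. Thus $S$ grows at most polynomially. On the imaginary axis $|f(-s)+\lambda|=|f(s)+\lambda|$, so $\limsup|S|\le1$ at each point of that axis. The Phragmén–Lindelöf principle gives $|S|\le1$. Letting $\epsilon\to0$,

$$|f(-s)+\lambda|\le e^{{\rm Re}\,s}|f(s)+\lambda|\qquad({\rm Re}\,s>0,\ \lambda\ge0).\tag{8}$$

Fix $T>1$ and set

$$\Psi(s)=\frac{f(s)-e^{-Ts}f(-s)}{1-e^{-Ts}}.$$

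The numerator of $\Psi+\lambda$ is $(f(s)+\lambda)-e^{-Ts}(f(-s)+\lambda)$, which is nonzero by (8). Hence $\Psi$ is a slit function on ${\rm Re}\,s>0$, and $\Psi(x)/x^2$ is nonincreasing.

By (8) with $\lambda=0$, $\Psi(x)/f(x)\to1$ as $x\to\infty$. So $\Psi(x)/x^2\ge\kappa$ for all $x>0$. As $x\to0$, this ratio tends to $b-2a/T$. Finally, let $T\downarrow1$. ∎

#### 3) Unbounded order

Suppose that the second claim fails for some $\theta>1/54$ along a sequence $K\to\infty$. Decreasing $\rho$ preserves (A), so we may assume $\rho^4=\theta K^{-1/2}\ln K$. Define

$$\ell=2\ln\frac1\rho,\qquad\Omega=\frac p\ell,\qquad f_K(s)=\frac{\Phi(\Omega s)}{\Phi(\Omega)},\qquad\kappa_K=\frac{\Omega^2}{\Phi(\Omega)}.$$

Then $\ell\sim\frac14\ln K$, $\rho^3\Omega\to4\theta$, and $\Omega^2/K\to0$. By (7), $\kappa_K\le2$ for large $K$.

*Step 1: Passing to an entire limit.* The function $f_K$ is analytic on ${\rm Re}\,s>-\ell$, is slit on ${\rm Re}\,s>0$, and has $f_K(1)=1$. By (5), $|f_K(s)|\le(1+|s|^2)^2$ on ${\rm Re}\,s\ge1$. In particular, $|f_K(s)|\le|s-3|^4$ on ${\rm Re}\,s=1$.

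If $\mu\ge K\ell$, then (6) gives $\lambda(\mu)\ge K(1-1/\ell)^2$. By (A), $f_K+H$ is therefore slit on ${\rm Re}\,s>1-\ell$, where

$$H=2K\ell/\Omega^2=2\ell^3e^\ell.$$

Apply (5) to $f_K+H$ with $\beta=\ell-1$ and $x=1$. On the line ${\rm Re}\,s=2-\ell$, this gives $|f_K+H|\le(1+H)|s-3|^4$, and so $|f_K|\le3H|s-3|^4$.

The rational function $f_K/(s-3)^4$ has no pole between the two lines and is finite at infinity. The three-lines theorem yields

$$|f_K(s)|\le|s-3|^4\exp\left((1-{\rm Re}\,s)\frac{\ln(3H)}{\ell-1}\right),\qquad2-\ell\le{\rm Re}\,s\le1.$$

Here $\ln(3H)/(\ell-1)\to1$. By Montel's theorem, a subsequence of $f_K$ converges locally uniformly to an entire function $f$ with the growth required in Lemma 3. We may also assume that $\kappa_K\to\kappa$ and $\rho\Phi'(0)\to\delta\in[-2,2]$.

By (7), $f(0)=f'(0)=0$ and $f(x)\ge\kappa x^2$. Since $f(1)=1$, the limit is nonconstant, and Hurwitz's theorem shows that it is slit on ${\rm Re}\,s>0$. Write $f=bs^2-as^3+\cdots$. Lemmas 2 and 3 give

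$$b\ge1,\qquad2a\le b-\kappa.\tag{9}$$

*Step 2: A network of intermediate strength.* Fix $t>0$ and let $\xi=t/(\rho^2\Omega)\to0$. Uniformly in $K$ near $s=0$,

$$f_K(s)=f_K(0)+\gamma_Ks+b_Ks^2-a_Ks^3+O(s^4).$$

Here $b_K\to b$ and $a_K\to a$. Also $\gamma_K=\kappa_K\Phi'(0)/\Omega$, so $\gamma_K/\xi^2\to4\theta\kappa\delta/t^2$.

Choose $\mu$ by $\mu+1=\Phi(\Omega)b_K\xi^2=b_Kt^2/(\kappa_K\rho^4)$; it is positive for large $K$. Substituting $s=j\xi+\xi^2z$ gives, locally uniformly in $z$,

$$\frac{\Phi(\Omega s)+\mu}{j\xi^3\Phi(\Omega)}\longrightarrow2bz+a+\frac{4\theta\kappa\delta}{t^2}.$$

Since $\rho\Omega\xi^2\to t^2/(4\theta)$, Hurwitz's theorem provides a zero of $\Phi+\mu$ with real part $-\sigma$, where

$$\rho\sigma\to\frac1{2b}\left(\kappa\delta+\frac{at^2}{4\theta}\right).$$

By (A) and (6), $\sigma>0$ and

$$\frac1{(\rho\sigma)^2}\le\frac1{\rho^4\lambda(\mu)}\le\frac1{\rho^4(\mu+1)}+\frac1{\rho^4K}\to\frac\kappa{bt^2}.$$

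As $\rho\sigma$ is bounded, we conclude that $\kappa>0$ and

$$\kappa\delta+\frac{at^2}{4\theta}\ge2tb^{3/2}\kappa^{-1/2}\qquad\text{for all }t>0.\tag{10}$$

*Step 3: The weakest network.* By continuity, $\Phi(-\rho)\ge0$. The expansion above gives

$$\Phi(-\rho)=1-\rho\Phi'(0)+O(\rho^2/\kappa_K).$$

Since $\kappa>0$, it follows that $\delta\le1$. Now put $v=\kappa/b$ and $t=v^{3/2}$ in (10). With (9), this gives

$$4\theta\le\frac{a\kappa^2}{b^3}\le\frac{v^2(1-v)}2\le\frac2{27},$$

contradicting $\theta>1/54$. ∎

### C. Proof of Theorem 2

For any controller (3) with $D>0$, a zero $s=-\sigma+j\nu$ of $\phi+\lambda$ with $\lambda>0$ satisfies $\hat y(s)=-\lambda/s$. That is,

$${\rm Re}\,\hat y=\frac{\lambda\sigma}{|s|^2},\qquad{\rm Im}\,\hat y=\frac{\lambda\nu}{|s|^2}.\tag{11}$$

Since ${\rm Re}\,\hat y\ge D$ on the closed right half-plane, $\sigma>0$.

Write $\rho=\rho_1$, $\chi=27\rho^2/4$, and $b=3-\chi$. For $K\ge2$, we have $\chi<2$ and $b\rho^2<1$. The tuning and the definition of $\rho_1$ give

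$$q=\rho\sqrt K,\qquad g_{\rm w}=(2-\chi)q,\qquad D=2\chi q=1/\rho+b\rho.$$

By Lemma 1, it suffices to show that $\sigma\ge\rho\sqrt\lambda$ whenever $\lambda\ge1$ and $\sigma<q$.

*Real poles.* Here

$$\lambda=D\sigma-\sigma^2\left(1+\frac{g_{\rm w}}{q-\sigma}\right)\le\frac\sigma\rho+b\sigma(\rho-\sigma).$$

If $\sigma<\rho$, then $\lambda-1\le(\rho-\sigma)(b\sigma-1/\rho)<0$, which is excluded. Thus $\sigma\ge\rho$, and so $\sigma\ge\rho\lambda\ge\rho\sqrt\lambda$.

*Complex poles.* The characteristic polynomial is

$$s^3+(3+\chi)qs^2+(2\chi q^2+\lambda)s+\lambda q.$$

Write $\sigma=uq/2$ with $0<u<2$, and let $-rq$ be the third root. Vieta's formulas give

$$r=3+\chi-u>1+\chi,\qquad\lambda=\frac{q^2r(ur-2\chi)}{r-1}.$$

With $v=u/\chi$, the inequality $\sigma^2\ge\rho^2\lambda$ becomes

$$P(v,r):=\tfrac{27}{16}(r-1)v^2-r^2v+2r\ge0.$$

There are three cases.

- If $1.1\le r\le3$, the discriminant in $v$ is $r(r-3)(r^2+3r-9/2)\le0$.
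- If $r<1.1$, then $(r-1)v>u>1.9$, so $P>v(\frac{27}{16}\cdot1.9-1.21)>0$.
- If $r>3$, then $v<1$ and $r=3+\chi(1-v)\le5-2v$. The function $P$ is concave in $r$, with $P(v,3)\ge0$ and $P(v,5-2v)=(2-v)(\frac{59}8v^2-12v+5)>0$.

This proves (2). Finally, for a complex pole, (11) gives $\lambda/|s|^2=1+g_{\rm w}q/|s+q|^2\ge1$. Its damping ratio $\sigma/|s|$ is therefore at least $\rho\sqrt{\min(1,K/\lambda)}$. ∎

### D. Proof of Theorem 3

Fix $\varepsilon$. All limits below are for $K\to\infty$ and are uniform in the allowed $N$ and in the zero considered. Put $b=3/2+6\varepsilon$ and $\Omega=q/N$. Then

$$\Omega=\frac1{4(b+\varepsilon)^3\rho^3},\qquad N=O(\ln K),\qquad\rho^2=O\big(K^{-1/4}\sqrt{\ln K}\big).\tag{12}$$

Since $1-\hat w=s\hat w/q$, we can write

$$\hat y=D+sQ,\qquad Q=1+6\varepsilon\hat w+\frac1{2N}\sum_{k=1}^N\hat w^k.$$

Suppose that (2) fails. Then for some $\lambda\ge1$, the function $\phi+\lambda$ has a zero $s=-\sigma+j\nu$ with $0<\sigma<\varepsilon q$ and $\sigma^2<\rho^2\lambda$. From $\lambda=|s\hat y|$ and (11),

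$$\sigma^2<\rho|s|+\rho^2|Q||s|^2,\qquad{\rm Re}\,\hat y\le D+|Q|\sigma.\tag{13}$$

We confine this zero to $|s|=o(\Omega)$ and then exclude it by a Taylor expansion.

*Step 1: $|s|<3q$.* Otherwise $|\hat w|\le1/2$, so $|Q|\le2$ and ${\rm Re}\,\hat y\ge D-\sigma+3\varepsilon q$. Then (13) gives $\sigma\ge\varepsilon q$, which is false.

*Step 2: $\sigma=o(\Omega)$.* For $1\le k\le N$,

$$|\hat w|^k\le(1-\sigma/q)^{-N}\le W:=\exp\frac{\sigma}{(1-\varepsilon)\Omega}.$$

Since $\sigma/\Omega<\varepsilon N$, the bound on $N$ gives $W\le K^{(1-\varepsilon)/4}$. Using $|Q|\le3W$ in (13), and then (12),

$$(\sigma/\Omega)^2\le3\rho N/\Omega+27\rho^2N^2K^{(1-\varepsilon)/4}\to0.$$

Consequently, for large $K$, we have $W-1\le2\sigma/\Omega$ and $|Q|\le4$.

*Step 3: $|s|=o(\Omega)$.* Since $g_{\rm c}=\Omega/2$, we have $g_{\rm c}{\rm Re}(1-\hat w^N)\ge-\sigma$. Since $5q/6\le|s+q|\le4q$,

$$g_{\rm w}{\rm Re}(1-\hat w)=6\varepsilon q\,\frac{|s|^2-q\sigma}{|s+q|^2}\ge\frac{3\varepsilon|s|^2}{8q}-2\sigma.$$

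The second inequality in (13) now gives $3\varepsilon|s|^2\le64q\sigma$. If $|s|\ge1/\rho$, the first gives $\sigma\le3\rho|s|$. Hence

$$|s|\le\max\{1/\rho,\ 64\rho N\Omega/\varepsilon\}=o(\Omega).$$

*Step 4: Contradiction.* If $\nu=0$, then $Q(-\sigma)>0$, so $\lambda\le D\sigma$. This gives $\sigma\ge\rho\lambda\ge\rho\sqrt\lambda$, which is false. Hence $\nu\ne0$.

We have $Q(0)=b$ and

$$a:=-Q'(0)=\frac{N+1}{4q}+\frac{6\varepsilon}q\in\left[\frac1{4\Omega},\frac2\Omega\right].$$

On the disc of radius $\Omega/2$, $|\hat w|^k\le(1-\frac1{2N})^{-N}\le2$ for $k\le N$, and so $|Q|\le4$. By Cauchy's estimate, the $k$th Taylor coefficient of $Q$ has modulus at most $4(2/\Omega)^k$. Using $|{\rm Im}\,s^k|\le k|\nu||s|^{k-1}$, we obtain

$$0=\frac{{\rm Im}\,\phi}\nu=D-2b\sigma+a(|s|^2-4\sigma^2)+O\left(\frac{|s|^3}{\Omega^2}\right),\qquad\frac\lambda{|s|^2}=\frac{{\rm Im}\,\hat y}\nu=b+o(1).$$

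The first relation gives $2b\sigma=(1+o(1))(D+a|s|^2)\ge(2+o(1))\sqrt{Da}\,|s|$. By (12), $Da\ge(b+\varepsilon)^3\rho^2$. Therefore

$$\frac{\sigma^2}\lambda\ge(1+o(1))\frac{Da}{b^3}\ge(1+o(1))\left(\frac{b+\varepsilon}b\right)^3\rho^2>\rho^2$$

for large $K$. This contradiction proves (2). ∎
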